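\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fr}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\Ln}[2]{\lVert #1\rVert_{L_{#2}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ST}{ST}

\title{Minimax Rates for Covariance Regression\\ with Sub-exponential Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the error bounds of Bak and Park (2025) for $\ell_1$-penalized covariance regression can be improved for $n$ i.i.d.\ observations with a well-conditioned $d\times d$ covariance matrix and bounded fourth moments in every direction. The covariance is a combination of the identity, $s$ given matrices, and orthonormal remainder matrices of rank at most $\rho$ whose coefficients have $\ell_1$ norm at most $R$. For $n\gtrsim\log^2d$ and $R\ge\sqrt{\rho/n}$, we find the minimax squared Frobenius risk up to constants, in the worst case over the basis. Below the trivial level $\min(d^2/n,d)$, it is $d\sqrt{s+1}/n$ plus a remainder term. That term is $R\sqrt{\rho/n}$ times an explicit logarithmic factor if $R\rho^{3/2}\sqrt n\le d^2$, and $(Rd/n)^{2/3}$ otherwise. The lower bound already holds for sub-exponential data. For tails of order $\exp(-t^\alpha)$ with $1<\alpha<2$, no remainder, and $s,d,n$ successively large, the factor $\sqrt s$ is replaced by one between $s^{1/\alpha-1/2+\epsilon(\alpha)}$ and $(s\log s)^{1-\alpha/2}$, where $\epsilon(\alpha)>0$. The last lower bound adapts counterexamples to the additivity of minimum output entropy.
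\end{abstract}

\section{Introduction}

Covariance regression describes a covariance matrix as a linear combination of known matrices built from covariates or a network \citep{Anderson,Zou,Lan}. \citet{BakPark} proposed the linear covariance selection model (LCSM), which adds a remainder, expands it in an orthonormal basis, and estimates the coefficients $\theta^*$ by $\ell_1$-penalized least squares. Their analysis does not use a likelihood. Under a matrix Bernstein condition on $\varepsilon=YY^\top-\Sigma$, their Theorem 2 bounds the squared Frobenius error with a leading term of order
\begin{equation}\label{eq:BP}
\sigma\,u\,|\theta^*|_1\sqrt{\frac{\log d}{n}},
\end{equation}
where $\sigma^2=\op{\E\varepsilon^2}$ and $u^2$ is the largest rank of a basis matrix. They note that this is suboptimal for Gaussian data. Indeed, the variance of a Gaussian quadratic form is controlled by the Frobenius norm of its matrix, so the rank is irrelevant. Other analyses of structured covariances retain this property by assuming independent coordinates after standardization, or by assuming concentration of quadratic forms directly \citep{Zou,Puchkin}.

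One might expect Gaussian rates under assumptions on the one-dimensional marginals alone. Bounded fourth moments suffice for unstructured estimation in the spectral norm \citep{Mendelson,Abdalla,Oliveira}. They also suffice for entrywise sparse matrices, where robust thresholding \citep{Avella} recovers the Gaussian rates of \citet{CaiZhou}.

We show that this expectation fails for covariance regression, even if every marginal is sub-exponential. With $s$ given matrices, the worst-case minimax risk is of order $d\sqrt s/n$. This is the geometric mean of the Gaussian rate $s/n$ and the unstructured rate $d^2/n$. For the remainder, the factor $\sigma\gtrsim\sqrt d$ in \eqref{eq:BP} can be removed. The rank, the $\ell_1$ norm and the factor $\sqrt{\log d/n}$ are all necessary in one range of parameters. Beyond an explicit elbow, the rank drops out and $n^{-1/2}$ improves to $n^{-2/3}$, but no further until the unstructured rate is reached.

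We also study tails between the sub-exponential and the sub-Gaussian. For large $d$, the factor $\sqrt s$ improves by a power as soon as the tail exponent $\alpha$ exceeds one, and it disappears at $\alpha=2$. Interpolation in $1/\alpha$ suggests the factor $s^{1/\alpha-1/2}$. We prove that the truth is larger by a power of $s$ for every $1<\alpha<2$. We do not determine the exact power in this range.

Section 2 sets up the model and the estimators. Section 3 states the results, and Section 4 describes the least favorable distributions. Section 5 discusses limitations. The proofs are in the appendix.

\section{Linear covariance selection model}

\subsection{Model and estimators}

We write $\ip{\cdot}{\cdot}$ and $\fr{\cdot}$ for the Frobenius inner product and norm, and $\op{\cdot}$ and $\fr{\cdot}_{S_p}$ for the spectral and Schatten norms. The Euclidean norm is $|\cdot|$, and $\Ln{X}{t}=(\E|X|^t)^{1/t}$. The orthogonal projection onto a space $\mc G$ of matrices is $P_{\mc G}$.

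Fix integers $s\ge0$ and $2\le\rho\le d$. A \emph{design} consists of a space $\mc G$ of symmetric $d\times d$ matrices with $I\in\mc G$ and $\dim\mc G\le s+1$, together with orthonormal symmetric matrices $F_1,\dots,F_q\perp\mc G$ of rank at most $\rho$. The number $q\ge0$ is arbitrary, and $\rho=d$ imposes no restriction on the rank. We observe i.i.d.\ copies $Y_1,\dots,Y_n$ of a centered vector $Y\in\R^d$ with covariance
\begin{equation}\label{eq:model}
\Sigma=\Sigma_G+\sum_{j=1}^q\beta_jF_j,\qquad
\Sigma_G\in\mc G,\qquad \sum_{j=1}^q|\beta_j|^r\le R,\qquad
\tfrac12I\preceq\Sigma\preceq\tfrac32I .
\end{equation}
Here $0\le r\le1$. The case $r=1$ corresponds to \eqref{eq:BP}. For $r=0$, the sum counts the nonzero coefficients.

Let $Z_i=Y_iY_i^\top$ and $\bar Z=n^{-1}\sum_iZ_i$. We use the version of the LCSM estimator that penalizes only the remainder. It minimizes $\sum_i\fr{Z_i-G-\sum_j\beta_jF_j}^2+2n\lambda|\beta|_1$ over $G\in\mc G$ and $\beta\in\R^q$. By orthogonality,
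\begin{equation}\label{eq:est}
\hat\Sigma=P_{\mc G}\bar Z+\sum_{j=1}^q\ST(\ip{F_j}{\bar Z},\lambda)F_j,
\qquad \ST(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+ .
\end{equation}
We also consider a median-of-means variant $\tilde\Sigma$. It uses $M$ disjoint groups of $\lfloor n/M\rfloor$ observations, and replaces $\ip{F_j}{\bar Z}$ in \eqref{eq:est} by the median of the group averages of $\ip{F_j}{Z_i}$.

\subsection{Choice of the complexity parameter}

Define the effective rank $\rho_*$ and the threshold level $\tau$ by
\begin{equation}\label{eq:tau}
\rho_*=\min\Big\{\rho,\Big(\frac{d^2}{Rn^{r/2}}\Big)^{2/(4-r)}\Big\},\qquad
\eta=\frac{R\,n^{r/2}\rho_*^{2-r/2}}{d^2},\qquad
L=\log\frac e\eta,\qquad
\tau=\sqrt{\frac{\rho_*L}{n}} .
\end{equation}
We have $\eta\le1$, with equality if $\rho_*<\rho$. We take $\lambda$ proportional to $\tau$, and let $M$ be the smallest odd integer with $M\ge4L$. The resulting rate is
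\[
\psi=\frac{d\sqrt{s+1}}{n}+R\,\tau^{2-r}.
\]
For $r=1$, the second term is
\begin{equation}\label{eq:l1}
\begin{cases}
R\sqrt{\dfrac\rho n\log\dfrac{ed^2}{R\rho^{3/2}\sqrt n}}&\text{if }R\rho^{3/2}\sqrt n\le d^2,\\[2ex]
(Rd/n)^{2/3}&\text{otherwise.}
\end{cases}
\end{equation}
For $r=0$ and $R=k$, it is $(k\rho/n)\log\{ed^2/(k\rho^2)\}$ if $k\rho^2\le d^2$, and $d\sqrt k/n$ otherwise.

\section{Theoretical results}

\subsection{Assumptions}

Fix $\kappa\ge\kappa_0$, where $\kappa_0\ge2$ is a sufficiently large absolute constant. Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$.

\begin{assumption}\label{as:mom}
$\Ln{v^\top Y}{4}\le4\kappa$ for every unit vector $v$.
\end{assumption}

\begin{assumption}\label{as:tail}
For a given $\alpha\in[1,2]$, $\Ln{v^\top Y}{t}\le\kappa t^{1/\alpha}$ for every unit vector $v$ and all $t\ge2$.
\end{assumption}

\begin{assumption}\label{as:size}
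$n\ge8\log^2(ed)$ and $R\ge(\rho/n)^{r/2}$.
\end{assumption}

\begin{remark}
Assumption \ref{as:tail} implies Assumption \ref{as:mom}. It says that $Y$ is sub-exponential if $\alpha=1$ and sub-Gaussian if $\alpha=2$. The condition on $R$ excludes only a negligible remainder, because
\begin{equation}\label{eq:smallR}
R\tau^{2-r}\le\frac\rho n\Big(1+2\log\frac d\rho\Big)\le\frac{2d}n
\qquad\text{when }R=(\rho/n)^{r/2}.
\end{equation}
\end{remark}

Define
\[
\mc R_{\rm mom}=\sup_{\text{designs}}\ \inf_{\check\Sigma}\ \sup_{P}\ \E_P\fr{\check\Sigma-\Sigma}^2 .
\]
The estimator $\check\Sigma$ may depend on the design, and $P$ ranges over the centered distributions that satisfy \eqref{eq:model} and Assumption \ref{as:mom}. Define $\mc R_\alpha$ in the same way with Assumption \ref{as:tail}, and let $\mc R^0_\alpha$ be its restriction to designs with $q=0$.

\subsection{Results}

\begin{theorem}\label{th:upper}
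Suppose that \eqref{eq:model} and Assumption \ref{as:size} hold, and let $\lambda=C_1\tau$ for a suitable constant $C_1=C_1(\kappa)$. The following hold for every design.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:mom}, $\E\fr{\tilde\Sigma-\Sigma}^2\le C\psi$.
\item[(b)] Under Assumption \ref{as:tail} with $\alpha=1$, if $\psi\le d/\log^6(ed)$, then $\E\fr{\hat\Sigma-\Sigma}^2\le C\psi$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:minimax}
Under Assumption \ref{as:size},
\[
c\min\{\psi,\ d^2/n,\ d\}\ \le\ \mc R_1\ \le\ \mc R_{\rm mom}\ \le\ C\min\{\psi,\ d^2/n,\ d\}.
\]
\end{theorem}

The levels $d^2/n$ and $d$ are attained by $\bar Z$ and by the constant estimator $I$. Thus the extra condition in Theorem \ref{th:upper}(b) excludes only rates within a polylogarithmic factor of the trivial one.

\begin{remark}
In \eqref{eq:model}, $\tr\E\varepsilon^2\ge(\tr\Sigma)^2-\fr\Sigma^2\ge d(d-1)/4$, so $\sigma^2\ge(d-1)/4$. Even if the identity is left out of $u$ and $\theta^*$, the bound \eqref{eq:BP} over the class is therefore at least of order $R\sqrt{d\rho\log d/n}$. The term \eqref{eq:l1} is smaller by a factor of order at least $\sqrt d$. For fixed $\delta>0$, the factor is exactly of that order when $R\rho^{3/2}\sqrt n\le d^{2-\delta}$. As an example of the other regime, take $s=0$, $r=1$, $\rho=d$ and $R=\sqrt d$. The minimax risk is then of order $d/n^{2/3}$ for $8\log^2(ed)\le n\le d^3$, while \eqref{eq:BP} gives $d^{3/2}\sqrt{\log d/n}$.
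\end{remark}

\begin{remark}
The first line of \eqref{eq:l1} is the rate of \citet{DJ} for $(d/\rho)^2$ normal means with variance $\rho/n$. The elbow arises because, in any orthonormal system, at most $C(d/m)^2$ quadratic forms can have variance above $m$; see Lemma \ref{le:profile}.
\end{remark}

The next theorem concerns lighter tails.

\begin{theorem}\label{th:alpha}
\begin{enumerate}
\item[(a)] For $1\le\alpha\le2$, $s\ge2$ and all $d,n$,
\[
\mc R_\alpha^0\le C\,\frac{d\,(s\log s)^{1-\alpha/2}+(s\log s)^2}{n}.
\]
The least squares estimator $P_{\mc G}\bar Z$ satisfies this bound.
\item[(b)] For each $1<\alpha<2$ there is $\epsilon(\alpha)>0$ such that
\[
\mc R^0_\alpha\ge\frac dn\,s^{1/\alpha-1/2+\epsilon(\alpha)}
\]
for all $s\ge s_0(\alpha)$, $d\ge d_0(\alpha,s)$ and $n\ge n_0(\alpha,s,d)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{re:network}
The dependence on $s$ requires noncommuting matrices. Suppose that $\mc G$ is spanned by powers of a symmetric adjacency matrix, as in \citet{Lan}, with orthonormal eigenvectors $x_1,\dots,x_d$. Then $\fr{P_{\mc G}YY^\top}^2\le\sum_i(x_i^\top Y)^4$. Under Assumption \ref{as:mom}, least squares therefore estimates $\Sigma_G$ with risk at most $Cd/n$, however many powers are used.
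\end{remark}

\section{Least favorable distributions}\label{sec:examples}

\subsection{Replication with random signs}

Let $X\sim N_a(0,\Omega)$ with $\frac12I\preceq\Omega\preceq\frac32I$. Let $z\in\R^m$ and $z'\in\R^{d-am}$ consist of independent uniform signs, independent of $X$. Theorem \ref{th:minimax} uses
\begin{equation}\label{eq:rep}
Y=(X\otimes z,\ z'),\qquad\Sigma=(\Omega\otimes I_m)\oplus I .
\end{equation}
The first block has the covariance of $m$ independent copies of $X$, but it carries no more information than one copy. It is also sub-exponential. Write a unit vector as $v=(V,v')$ with $V\in\R^{a\times m}$. Khintchine's inequality, applied given $X$, yields
\[
\Ln{v^\top Y}{t}^2\le t\,\Ln{\,|V^\top X|^2+|v'|^2\,}{t/2}\le\tfrac32t^2 .
\]

These distributions satisfy the Bernstein condition of \citet{BakPark} with both $\sigma^2$ and the scale parameter of order $d$, as Gaussian data do. Indeed, the Gaussian fourth moment formula gives $\E\varepsilon^2\succeq(\tr\Sigma)\Sigma-\Sigma^2\succeq\frac{d-1}4I$. Moreover, $\Ln{\op\varepsilon}{t}\le Ctd$ and $\Ln{\,|\varepsilon v|\,}{4}\le C\sqrt d$. By the Cauchy--Schwarz inequality, $|v^\top\E\varepsilon^kv|\le\E\op\varepsilon^{k-2}|\varepsilon v|^2\le Cd\,(Ckd)^{k-2}$ for $k\ge2$.

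\subsection{Replication with orthogonal matrices}

Theorem \ref{th:alpha}(b) uses
\begin{equation}\label{eq:twist}
Y=\sqrt{\frac aQ}\sum_{l=1}^J\sum_{i=1}^Qu_{il}\otimes A_iz_l\ \in\R^{aJ}\otimes\R^N .
\end{equation}
The $u_{il}$ are random orthonormal vectors, the $z_l$ are independent sign vectors, and the $A_i$ are fixed orthogonal matrices. The choice $Q=1$ leads to the exponent $1/\alpha-1/2$. To do better, we need two properties. For every $x$, the vectors $A_ix$ should be spread out, which keeps the tails light. At the same time, many of the products $A_iA_{i'}^\top$ should coincide, which keeps the model small.

The same two properties underlie the violation of additivity for the minimum output entropy of quantum channels \citep{HaydenWinter,Hastings}. We obtain them from products of free groups and Haagerup's inequality, an idea due to \citet{CollinsYoun}.

\section{Discussion}

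Under bounded fourth moments, the rank of the basis has a real statistical cost, and Theorem \ref{th:minimax} gives its exact worst-case order. Sub-exponential tails do not reduce this cost. Particular designs can be easier, as Remark \ref{re:network} shows, and we have not characterized the risk design by design. Our tuning uses $R$, and adaptation to $R$ is not treated here.

Theorem \ref{th:alpha} leaves a gap between the exponents for $1<\alpha<2$, of size less than $3/2-\sqrt2<0.09$. Its thresholds $d_0$ and $n_0$ are not explicit. It would be interesting to know whether stronger violations of additivity can close the gap.

\appendix
\section{Proofs}

\subsection{Technical lemmas}

\begin{lemma}\label{le:profile}
Suppose that Assumption \ref{as:mom} holds. Let $F_j$ be any orthonormal symmetric matrices, and put $v_j=\E(Y^\top F_jY)^2$. Then $v_j\le C\rank(F_j)$ and $\sum_jv_j^2\le Cd^2$. Consequently, $\E\fr{P_{\mc H}(\bar Z-\Sigma)}^2\le Cd\sqrt{\dim\mc H}/n$ for every space $\mc H$ of symmetric matrices.
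\end{lemma}

\begin{proof}
The spectral decomposition of $F_j$ and the triangle inequality give
\begin{equation}\label{eq:nuc}
\Ln{Y^\top F_jY}{t}\le\sqrt{\rank(F_j)}\ \sup_{|v|=1}\Ln{v^\top Y}{2t}^2 .
\end{equation}
The case $t=2$ is the first claim. The $v_j$ are diagonal entries of the operator $H\mapsto\E\ip{H}{YY^\top}YY^\top$. Its squared Hilbert--Schmidt norm is $\E(Y_1^\top Y_2)^4$, the quantity underlying the kurtosis measure of \citet{Koziol}. Hence
\[
\sum_jv_j^2\le\E(Y_1^\top Y_2)^4\le(4\kappa)^4\,\E|Y_2|^4\le(4\kappa)^8d^2 .
\]
For an orthonormal basis of $\mc H$, the risk in the last claim is at most $\sum_jv_j/n$. Apply the Cauchy--Schwarz inequality.
\end{proof}

From now on $v_j$ refers to the remainder matrices. Put $K=(d/\rho_*)^2$ and $k_*=R\tau^{-r}$. By \eqref{eq:tau},
\begin{equation}\label{eq:ident}
\eta=e^{1-L},\qquad k_*=K\eta L^{-r/2},\qquad K\eta^2\le k_*\le K\eta,\qquad R\tau^{2-r}=k_*\tau^2 .
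\end{equation}
In particular, $R\tau^{2-r}=d^2/(n\rho_*)$ if $\rho_*<\rho$.

\begin{lemma}\label{le:tail}
Suppose that Assumption \ref{as:mom} holds, and let $p_j(t)=\{48Lv_j/(nt^2)\}^{2L}$. If $\lambda=C_1\tau$ with $C_1\ge1$ large enough, then
$\sum_j\int_\lambda^\infty t\,p_j(t)\,dt\le CR\tau^{2-r}$.
\end{lemma}

\begin{proof}
Let $t\ge\lambda$ and $x=48Lv_j/(nt^2)$. We claim that $x^{2L}\le\eta^2x^2$. This is an equality if $L=1$. If $L>1$, then $\rho_*=\rho$, so $x\le1/e$ by Lemma \ref{le:profile} and the choice of $C_1$. Thus $x^{2L-2}\le\eta^2$. By Lemma \ref{le:profile} and \eqref{eq:ident}, the sum is at most
\[
\frac{C\eta^2L^2}{n^2\lambda^2}\sum_jv_j^2\le\frac{C\eta^2L^2d^2}{n^2\tau^2}=CK\eta^2\tau^2\le CR\tau^{2-r}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

We have $|\ST(\beta+\xi,\lambda)-\beta|\le\min(|\beta|,2\lambda)+(|\xi|-\lambda)_+$. This is immediate for $|\xi|\le\lambda$, and extends to all $\xi$ because $\ST(\cdot,\lambda)$ is 1-Lipschitz. Let $\xi_j$ be the error of the $j$th coefficient before thresholding. By Lemma \ref{le:profile}, the risk of either estimator is at most
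\begin{equation}\label{eq:decomp}
\frac{Cd\sqrt{s+1}}n+8R\lambda^{2-r}+2\sum_j\E(|\xi_j|-\lambda)_+^2 .
\end{equation}
We bound the last sum using $\E(|\xi|-\lambda)_+^2=\int_\lambda^\infty2(t-\lambda)\pr(|\xi|>t)\,dt$.

(a) Assumption \ref{as:size} gives $\eta\ge(\rho/d)^2$, so $M\le4L+2\le n$. By Chebyshev's inequality, a group average deviates from $\beta_j$ by more than $t$ with probability at most $2Mv_j/(nt^2)$. If $|\xi_j|>t$, at least half of the groups do so. Since $4L\le M\le6L$,
\[
\pr(|\xi_j|>t)\le\min\{1,\ 8Mv_j/(nt^2)\}^{M/2}\le p_j(t).
\]
Lemma \ref{le:tail} completes the proof.

(b) Let $f_j=Y^\top F_jY$, $\ell=4\log(ed)$ and $D=4e\kappa^2\ell^2\sqrt\rho$. By \eqref{eq:nuc}, $\Ln{f_j}{\ell}\le D/e$, so $\E f_j^21\{|f_j|>D\}\le D^2e^{-\ell}$. Write $\xi_j=\xi_j'+\xi_j''$, where the two terms are the centered averages of $f_j1\{|f_j|\le D\}$ and $f_j1\{|f_j|>D\}$. Since $q\le d^2$ and $D^2\le Cd^2$, we get $\sum_j\E(\xi_j'')^2\le C/n$. Bernstein's inequality and $e^{-y}\le(2L/y)^{2L}$ give
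\[
\pr(|\xi_j'|>t)\le2e^{-nt^2/(4v_j)}+2e^{-3nt/(8D)}\le2p_j(t)+2e^{-3nt/(8D)} .
\]
Lemma \ref{le:tail} handles the first term.

For the second, the hypothesis on $\psi$ implies $n\rho_*\ge\rho\log^6(ed)$. To see this, use $\psi\ge d/n$ if $\rho_*=\rho$, and $\psi\ge d^2/(n\rho_*)$ otherwise. Hence $3n\lambda/(8D)\ge\ell$ for large $C_1$, and the second term contributes at most $Cq(D/n)^2e^{-\ell}\le C/n$ in total. Now insert $(|\xi_j|-\lambda)_+^2\le2(|\xi_j'|-\lambda)_+^2+2(\xi_j'')^2$ in \eqref{eq:decomp}. \qed

\subsection{Proof of Theorem \ref{th:minimax}}

The upper bound follows from Theorem \ref{th:upper}(a), from Lemma \ref{le:profile} applied to $\bar Z$, and from $\fr{I-\Sigma}^2\le d$.

For the lower bound, \eqref{eq:rep} reduces the problem to a sparse Gaussian one of the kind studied by \citet{CaiZhou} and \citet{Rigollet}. For integers $b,m$ with $2bm\le d$, define
\[
F_{ij}=(2m)^{-1/2}\{(e_ie_{b+j}^\top+e_{b+j}e_i^\top)\otimes I_m\}\oplus0,\qquad1\le i,j\le b,
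\]
where $e_1,\dots,e_{2b}$ is the standard basis of $\R^{2b}$. These matrices are orthonormal, traceless and of rank $2m$.

\begin{lemma}\label{le:fano}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n\ge8\log^2(ed)$, $16\le k\le b^2/8$ and
\[
t^2\le c_0\,m\min\{n^{-1}\log(b^2/k),\ b/k\}.
\]
Every estimator has risk at least $kt^2/128$ at some distribution \eqref{eq:rep} with $\Sigma=I+t\sum B_{ij}F_{ij}$, where $B\in\{0,\pm1\}^{b\times b}$ has at most $2k$ nonzero entries.
\end{lemma}

\begin{proof}
Put $\pi=k/b^2$. Let $B$ have i.i.d.\ entries equal to $\pm1$ with probability $\pi/2$ each, and zero otherwise. For a square matrix with i.i.d.\ centered entries, $\E\op B$ is at most an absolute constant times the expected maximal Euclidean row norm \citep{Seginer}. The squared row norms are binomial, so their expected maximum is at most $\log\{b(1+(e-1)\pi)^b\}\le\log b+2k/b$. By the inequalities of Markov and Chebyshev, there is an absolute constant $C_2$ such that
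\[
\mc E=\{B:\ k/2\le\fr B^2\le2k,\ \ \op B^2\le C_2(k/b+\log b)\}
\]
has probability at least $1/2$.

Suppose that $B'\in\mc E$ has $j$ nonzero entries. A matrix within Hamming distance $k/16$ of $B'$ agrees with it on at least $7j/8$ of them. This has probability at most $2^j(\pi/2)^{7j/8}\le\pi^{j/2}\le\pi^{k/4}$. A maximal $k/16$-separated set $\mc N\subset\mc E$ therefore satisfies $|\mc N|\ge\pi^{-k/4}/2$, and so $\log|\mc N|\ge(k/5)\log(1/\pi)>6$.

For $B\in\mc N$, use \eqref{eq:rep} with
\[
\Omega=I_{2b}+\frac t{\sqrt{2m}}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
\]
Since $\log(b^2/k)\log b\le n$, we have $\op{\Omega-I}^2\le c_0C_2\le1/4$ for small $c_0$. By data processing, the Kullback--Leibler divergence of the sample from the case $\Omega=I$ is at most
\[
\frac n2\fr{\Omega-I}^2\le\frac{nkt^2}m\le c_0k\log(1/\pi).
\]
For $c_0\le1/20$, Fano's inequality \citep{Tsybakov} shows that any rule for identifying $B$ errs with probability at least $1/2$ for some $B\in\mc N$. The covariance matrices are separated by $kt^2/16$ in squared norm, which gives the claim.
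\end{proof}

It suffices to bound $\mc R_1$ below by each term separately.

\emph{The intercept.} Take \eqref{eq:rep} with $a=1$, $m=d$ and $\Omega\in\{1,1+1/(2\sqrt n)\}$. The divergence is at most $1/8$ and the squared separation is $d/(4n)$. Le Cam's two-point bound gives $\mc R_1\ge cd/n$.

\emph{The given matrices.} Let $b=\lfloor\min(\sqrt s,d/2,n)\rfloor$. We must show that $\mc R_1\ge c(b+1)d/n$. For $b<12$, this follows from the intercept bound. Otherwise let $m=\lfloor d/(2b)\rfloor$, and let $\mc G$ be spanned by $I$ and the $F_{ij}$. Lemma \ref{le:fano} with $k=b^2/8$ and $t^2=c_0m/n$ gives $\mc R_1\ge cb^2m/n\ge cbd/(4n)$.

\emph{The remainder.} Decreasing $R$ shrinks the model, and $R\tau^{2-r}$ is continuous in $R$. By \eqref{eq:smallR}, we may therefore assume that $R\tau^{2-r}\le\min(d^2/n,d)$. This forces $\rho_*\ge1$. By \eqref{eq:ident},
\[
R\tau^{2-r}=\frac{k_*\rho_*L}n\le\sqrt{k_*}\,\sqrt\eta\,L\,\frac dn\le2\sqrt{k_*}\,\frac dn,
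\]
so the intercept bound covers the case $k_*<2048$. Otherwise put
\[
m=\max(1,\lfloor\rho_*/2\rfloor),\qquad b=\lfloor d/(2m)\rfloor,\qquad k=k_*/128,\qquad t^2=c_0\tau^2/4 .
\]
Then $\rho_*/4\le m\le\rho_*$, $2m\le\rho$ and $4bm\ge d$. Hence $b^2\ge K/16$, $b^2/k\ge8/\eta$ and $\log(b^2/k)\ge L$. Also $kt^2\le c_0d/4\le c_0mb$, so Lemma \ref{le:fano} applies. Take $\mc G=\operatorname{span}(I)$ and let the $F_{ij}$ be the remainder matrices. The coefficients satisfy \eqref{eq:model}, because $2kt^r\le k_*\tau^r=R$. Thus $\mc R_1\ge ck_*\tau^2=cR\tau^{2-r}$. \qed

\subsection{Proof of Theorem \ref{th:alpha}(a)}

In the rest of the appendix, $\zeta=2/\alpha-1$. We use Gaussian concentration in the form $\Ln{f(g)-\E f(g)}{t}\le C\sqrt t\operatorname{Lip}(f)$, where $g$ is a standard Gaussian vector independent of $Y$. For $B\succeq0$ and $t\ge1$, conditioning first on $Y$ and then on $g$ gives
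\[
c\sqrt t\,\Ln{Y^\top BY}{t}^{1/2}\le\Ln{g^\top B^{1/2}Y}{2t}\le\kappa(2t)^{1/\alpha}\Ln{\,|B^{1/2}g|\,}{2t}.
\]
Therefore
\begin{equation}\label{eq:psd}
\Ln{Y^\top BY}{t}\le Ct^\zeta(\tr B+t\op B).
\end{equation}

Let $G_1,\dots,G_k$ be an orthonormal basis of $\mc G$, so that $k\le s+1$. Put
\[
W=\frac Id+\frac1k\sum_jG_j^2,\qquad w=1+Y^\top WY,\qquad\xi=\Big(\frac{Y^\top G_jY}w\Big)_{j\le k}.
\]
Since $\tr W=2$, we have $\Ln w4\le C$. Let $T=4(s\log s)^{\alpha/2}\ge4$, and define the seminorm $\nu(x)=\Ln{x^\top\xi}{T}$ on $\R^k$. As in \citet{Adamczak}, Gaussian averaging and concentration give
\begin{equation}\label{eq:paouris}
\Ln{\,|\xi|\,}{T}\le CT^{-1/2}\Ln{\nu(g)}{T}\le CT^{-1/2}\,\E\nu(g)+C\max_{|x|=1}\nu(x).
\end{equation}

\emph{The maximum.} Let $H=\sum_jx_jG_j$ with $|x|=1$, and let $B=(|H|-yI)_+$ with $y>0$. Absolute values and positive parts act on the eigenvalues. Then $\tr B\le1/y$, $\op B\le1$ and $|Y^\top HY|/w\le yd+Y^\top BY$. Using \eqref{eq:psd} with $y=\sqrt{T^\zeta/d}$, we obtain
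\[
\nu(x)\le C\big(\sqrt{dT^\zeta}+T^{1+\zeta}\big).
\]

\emph{The mean.} Let $\tilde G_j=W^{-1/2}G_jW^{-1/2}$ and $\tilde H=\sum_jg_j\tilde G_j$. From $W^{-1}\preceq dI$ and $\sum_jG_j^2\preceq kW$ we get $\sum_j\tilde G_j^2\preceq dkI$. We claim that
\[
\op{\E\tilde H^{2l}}\le(2l\,dk)^l
\]
for every integer $l\ge1$; compare \citet{Buchholz}. By Wick's formula, the expectation is a sum over at most $(2l)^l$ pairings. The term of a pairing is a composition of $2l$ maps. The first member of a pair creates a tensor factor through $x\mapsto\sum_j\tilde G_jx\otimes e_j$, and the second member removes that factor through the adjoint map. Both act as the identity on the other factors and have norm at most $\sqrt{dk}$. This proves the claim.

Take $l=\lceil\log T\rceil$, $y=e\sqrt{2l\,dk}$ and $B=W^{1/2}(|\tilde H|-yI)_+W^{1/2}$. The scalar inequality $(|x|-y)_+\le y(x/y)^{2l}$ gives $\E\tr B\le2ye^{-2l}\le2y/T^2$. Since $|g^\top\xi|\le y+Y^\top BY$, the bound \eqref{eq:psd} yields
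\[
\E\nu(g)\le y+CT^2\,\E\tr B\le C\sqrt{dk\log T}.
\]

Combining the two estimates with \eqref{eq:paouris}, we find
\[
\E\fr{P_{\mc G}YY^\top}^2\le\Ln w4^2\,\Ln{\,|\xi|\,}{4}^2
\le C\Big(\frac{dk\log T}T+dT^\zeta+T^{2+2\zeta}\Big).
\]
By the choice of $T$, this is at most $C\{d(s\log s)^{1-\alpha/2}+(s\log s)^2\}$. The risk of $P_{\mc G}\bar Z$ is at most $1/n$ times the left side. \qed

\subsection{Proof of Theorem \ref{th:alpha}(b)}

We use four published results.
\begin{enumerate}
\item[(i)] Let $\varrho$ be the left regular representation of a free group. If a scalar function $f$ is supported on reduced words of length two, then $\op{\sum_gf(g)\varrho(g)}\le3(\sum_g|f(g)|^2)^{1/2}$ \citep{Haagerup}.
\item[(ii)] The spectral norm of a fixed polynomial in independent Haar unitary matrices and their adjoints converges almost surely, as the size grows, to the norm of the same polynomial in the images under $\varrho$ of free generators \citep{CollinsMale}. This extends to matrix coefficients of fixed size, since an injective $*$-homomorphism of $C^*$-algebras is completely isometric.
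\item[(iii)] For $2\le p<\infty$ and a trace-preserving conditional expectation $\mathsf E$ on a matrix algebra,
$\fr X_{S_p}^2\le\fr{\mathsf EX}_{S_p}^2+(p-1)\fr{X-\mathsf EX}_{S_p}^2$ \citep{RicardXu}.
\item[(iv)] If $U$ is Haar distributed on $SO(D)$, $D\ge3$, and $f$ is Lipschitz in the Frobenius norm, then $\Ln{f(U)-\E f(U)}{t}\le C\sqrt{t/D}\operatorname{Lip}(f)$ for $t\ge2$, with $C$ absolute \citep[Chapter 5]{Meckes}.
\end{enumerate}

\begin{lemma}\label{le:free}
Let $h\ge2$ and $m\ge1$ be integers, and let $p\ge2$. Put $Q=h^m$ and $\Lambda=\{1+16(p-1)h^{-2/p}\}^m$. For every multiple $N$ of some integer $N_0$, there are orthogonal $N\times N$ matrices $A_i$, indexed by words $i\in\{1,\dots,h\}^m$, with two properties.
\begin{enumerate}
\item[(A)] The product $A_iA_{i'}^\top$ does not depend on the common letters at the positions where $i$ and $i'$ agree.
\item[(B)] For every $x\in\R^N$, $\ \fr{Q^{-1}\sum_iA_ixx^\top A_i^\top}_{S_p}\le(\Lambda/Q)^{1-1/p}|x|^2$.
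\end{enumerate}
\end{lemma}

\begin{proof}
For $b=1,\dots,m$ in turn, we choose orthogonal matrices $O_{b,1},\dots,O_{b,h}$ of some size $N_b$ such that
\begin{equation}\label{eq:haag}
\Big\|\sum_{y\ne y'}C_{yy'}\otimes O_{b,y}^\top O_{b,y'}\Big\|_{\rm op}\le4\Big(\sum_{y\ne y'}\op{C_{yy'}}^2\Big)^{1/2}
\end{equation}
for all real matrices $C_{yy'}$ of size $N_1\cdots N_{b-1}$. To see that this is possible, first replace $O_{b,y}$ by $\varrho(g_y)$ for free generators $g_y$. By the pointwise triangle inequality, the norm does not decrease when each $C_{yy'}$ is replaced by the scalar $\op{C_{yy'}}$. So (i) gives \eqref{eq:haag} with the constant 3. Next apply (ii) on a finite net of the unit sphere of coefficients. The left side is Lipschitz in the coefficients, uniformly in $N_b$, so sufficiently large unitary matrices satisfy \eqref{eq:haag}. Regard them as real orthogonal matrices of twice the size.

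Let $N_0=N_1\cdots N_m$ and $A_i=O_{1,i_1}\otimes\cdots\otimes O_{m,i_m}\otimes I_{N/N_0}$. Property (A) is clear. For (B), let $|x|=1$ and $\Gamma=(x^\top A_i^\top A_{i'}x)_{i,i'}$. The matrix in (B) has the same nonzero eigenvalues as $\Gamma/Q$. Sort the entries of $\Gamma$ by the set $S$ of positions where $i$ and $i'$ differ. This gives $\Gamma=\sum_S\Gamma_S\otimes I$, where $\Gamma_S$ acts on the factors in $S$ and is supported on pairs that differ at every position of $S$.

Apply \eqref{eq:haag} repeatedly, starting from the largest element of $S$. For scalar coefficients $\omega_{ii'}$ on these pairs, it shows that $|\ip{\omega}{\Gamma_S}|\le4^{|S|}\fr\omega$. Thus $\fr{\Gamma_S}_{S_p}\le\fr{\Gamma_S}\le4^{|S|}$. The normalized partial trace over factor $b$ annihilates $\Gamma_S\otimes I$ if $b\in S$ and fixes it otherwise. Applying (iii) once for each factor, we obtain
\[
\fr\Gamma_{S_p}^2\le\sum_S(p-1)^{|S|}\,16^{|S|}\,h^{2(m-|S|)/p}=Q^{2/p}\Lambda .
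\]
Since $1-1/p\ge1/2$, property (B) follows.
\end{proof}

\emph{Step 1: parameters.} Here $0<\zeta<1$. Put $p=\max\{2,1/(1-\zeta)\}$ and $\delta=\zeta/(2-\zeta)$. Then $1-1/p\ge\zeta$ and $0<1-\delta<2/p\le1$. We may therefore fix $h=h(\alpha)$ so large that
\[
\chi=(1-h^{-1}+h^{\delta-1})^{1-\zeta/2}\,\{1+16(p-1)h^{-2/p}\}^{-\zeta}>1 .
\]
Let $m=\lfloor c_\alpha\log s\rfloor$. Choose $c_\alpha>0$ so small that $(s/(4\Lambda^2))^{\zeta/2}\ge2Q^{1/(1-\zeta)}$ for large $s$.

Let $\mc P_j$ be the set of pairs of words that agree in exactly $j$ positions, and let $\gamma_j=|\mc P_j|/Q^2$. The binomial theorem gives $\sum_j\gamma_jh^{j\delta}=(1-h^{-1}+h^{\delta-1})^m$. Fix the index $j$ of a largest term, write $\gamma=\gamma_j$, and set
\[
a=\Big\lfloor\Big(\frac{s\,h^j}{4\Lambda^2\gamma}\Big)^{\zeta/2}\Big\rfloor,\qquad
J=\Big\lceil\frac{\Lambda a^{1/\zeta-1}}Q\Big\rceil,\qquad T=\frac{aJQ}\Lambda .
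\]
Then $a\ge Q^{1/(1-\zeta)}$, so $a^{1/\zeta-1}\ge Q$ and $a^{1/\zeta}\le T\le2a^{1/\zeta}$. Since $\delta(1-\zeta/2)=\zeta/2$,
\begin{equation}\label{eq:gain}
a\gamma\ge\tfrac14s^{\zeta/2}\Lambda^{-\zeta}(\gamma h^{j\delta})^{1-\zeta/2}
\ge\frac{s^{\zeta/2}\chi^m}{4(m+1)}\ge s^{\zeta/2+2\epsilon}
\end{equation}
for some $\epsilon=\epsilon(\alpha)>0$ and all large $s$.

For $d\ge d_0=aJN_0$, let $N$ be the largest multiple of $N_0$ with $aJN\le d$. Then $aJN\ge d/2$. Let $U=(u_{il})$ consist of the first $QJ$ columns of a Haar matrix in $SO(aJ)$. Define $Y$ by \eqref{eq:twist}, with the $A_i$ of Lemma \ref{le:free} and signs independent of $U$. Then
\[
\Sigma_U=\E[YY^\top\mid U]=\frac aQ\sum_l\sum_{i,i'}u_{il}u_{i'l}^\top\otimes A_iA_{i'}^\top,\qquad\E\Sigma_U=I .
\]

\emph{Step 2: tails.} For $x=(x_1,\dots,x_J)\in\R^{JN}$, let $M_x$ be the $QJ\times N$ matrix with rows $Q^{-1/2}(A_ix_l)^\top$. As a matrix, $Y=\sqrt a\,UM_z$. Fix $V\in\R^{aJ\times N}$ with $\fr V=1$, and put
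\[
\phi(U)=\sup_{|x|=1}\ip{UM_x}{V}.
\]
Since $\fr{M_x}=|x|$, we have $0\le\phi\le1$. Given $U$, the variable $\ip YV$ is a linear form in the signs whose coefficient vector has length $\sqrt a\,\phi(U)$. Hence $\E\phi^2=1/a$, and Khintchine's inequality gives $\Ln{\ip YV}{t}^2\le t\,a\Ln\phi t^2$.

For $|x|=1$, property (B) and the triangle inequality give $\fr{M_x^\top M_x}_{S_p}^p\le(\Lambda/Q)^{p-1}$. Split the singular value decomposition as $M_x=M_x'+M_x''$, where $M_x'$ contains the singular values whose squares exceed $y=(\Lambda/Q)(T/t)^{1/p}$. Then
\[
\fr{M_x'}^2\le\Big(\frac\Lambda{Qy}\Big)^{p-1}=(t/T)^{1-1/p},\qquad\op{M_x''}^2\le y .
\]
The function $\phi_1(U)=\sup_{|x|=1}\ip{UM_x''}{V}$ is therefore $\sqrt y$-Lipschitz and satisfies $|\phi-\phi_1|^2\le(t/T)^{1-1/p}$. Also $yt/(aJ)=(t/T)^{1-1/p}$. By (iv), $\phi\le1$ and $a\le T^\zeta$,
\[
a\Ln\phi t^2\le C\{1+a\min(1,t/T)^{1-1/p}\}\le C\{1+a(t/T)^\zeta\}\le2Ct^\zeta .
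\]
Thus $\Ln{\ip YV}{t}\le Ct^{1/\alpha}$ with $C$ absolute. Append $d-aJN$ independent signs to $Y$, and call the resulting law $P_0$. It is bounded and symmetric, has covariance $I$, and satisfies Assumption \ref{as:tail} with an absolute constant $\kappa_1$ in place of $\kappa$.

\emph{Step 3: a small space with large variance.} Let $\mc H$ consist of the symmetric elements of
\[
\R^{aJ\times aJ}\otimes\operatorname{span}\{A_iA_{i'}^\top:(i,i')\in\mc P_j\},
\]
padded with zeros to size $d$. By property (A),
\[
\dim\mc H\le(aJ)^2\gamma Q^2h^{-j}=T^2\Lambda^2\gamma h^{-j}\le s .
\]
The matrices $u_{il}u_{i'l}^\top\otimes A_iA_{i'}^\top$ are pairwise orthogonal with squared norm $N$. Their sum over all $l$ and $(i,i')\in\mc P_j$ belongs to $\mc H$. Projecting $\Sigma_U$ onto this sum gives
\[
\fr{P_{\mc H}\Sigma_U}^2\ge(a/Q)^2J\gamma Q^2N\ge a\gamma d/2 .
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance operator of $YY^\top$ under $P_0$, with orthonormal symmetric eigenvectors $G_1,G_2,\dots$. By Ky Fan's principle and Jensen's inequality,
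\begin{equation}\label{eq:kyfan}
\sum_{i\le s}\mu_i\ge\E\fr{P_{\mc H}YY^\top}^2-\fr{P_{\mc H}I}^2\ge(a\gamma/2-1)\,d .
\end{equation}

\emph{Step 4: the lower bound.} Discard any indices $i\le s$ with $\mu_i=0$, and let $\mc G$ be spanned by $I$ and the remaining $G_i$, $i\le s$. The functions $f_i(y)=\mu_i^{-1/2}\ip{G_i}{yy^\top-I}$ are even, centered and orthonormal under $P_0$, and bounded on its support. For a sign vector $\omega$, let $P_\omega$ have density
\[
1+\frac1{4\sqrt n}\sum_i\omega_if_i
\]
with respect to $P_0$. For $n\ge n_0$, all these densities lie in $[1/2,3/2]$. Then $P_\omega$ is centered, and it satisfies Assumption \ref{as:tail} provided that $\kappa_0\ge2\kappa_1$. Its covariance is
\[
I+\frac1{4\sqrt n}\sum_i\omega_i\sqrt{\mu_i}\,G_i,
\]
which satisfies \eqref{eq:model} with $q=0$. If $\omega$ and $\omega'$ differ in one sign, the $\chi^2$ divergence between $P_\omega$ and $P_{\omega'}$ is at most $1/(2n)$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. Assouad's lemma \citep{Tsybakov} gives $\mc R^0_\alpha\ge c\sum_{i\le s}\mu_i/n$ with $c$ absolute. Since $\zeta/2=1/\alpha-1/2$, the claim follows for large $s$ from \eqref{eq:gain} and \eqref{eq:kyfan}. \qed

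\begin{thebibliography}{99}\small

\bibitem[Abdalla and Zhivotovskiy(2022)]{Abdalla}
Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

\bibitem[Adamczak et~al.(2014)]{Adamczak}
Adamczak, R., Lata{\l}a, R., Litvak, A., Oleszkiewicz, K., Pajor, A. and Tomczak-Jaegermann, N. (2014). A short proof of Paouris' inequality. \emph{Canad. Math. Bull.} 57, 3--8.

\bibitem[Anderson(1973)]{Anderson}
Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.} 1, 135--141.

\bibitem[Avella-Medina et~al.(2018)]{Avella}
Avella-Medina, M., Battey, H., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika} 105, 271--284.

\bibitem[Bak and Park(2025)]{BakPark}
Bak, K.-Y. and Park, S. (2025). Covariance regression based on basis expansion. arXiv:2502.15416.

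\bibitem[Buchholz(2001)]{Buchholz}
Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319, 1--16.

\bibitem[Cai and Zhou(2012)]{CaiZhou}
Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40, 2389--2420.

\bibitem[Collins and Male(2014)]{CollinsMale}
Collins, B. and Male, C. (2014). The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47, 147--163.

\bibitem[Collins and Youn(2022)]{CollinsYoun}
Collins, B. and Youn, S.-G. (2022). Additivity violation of the regularized minimum output entropy. \emph{Doc. Math.} 27, 1299--1320.

\bibitem[Donoho and Johnstone(1994)]{DJ}
Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99, 277--303.

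\bibitem[Haagerup(1979)]{Haagerup}
Haagerup, U. (1979). An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.} 50, 279--293.

\bibitem[Hastings(2009)]{Hastings}
Hastings, M. B. (2009). Superadditivity of communication capacity using entangled inputs. \emph{Nature Physics} 5, 255--257.

\bibitem[Hayden and Winter(2008)]{HaydenWinter}
Hayden, P. and Winter, A. (2008). Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. \emph{Comm. Math. Phys.} 284, 263--280.

\bibitem[Koziol(1989)]{Koziol}
Koziol, J. A. (1989). A note on measures of multivariate kurtosis. \emph{Biom. J.} 31, 619--624.

\bibitem[Lan et~al.(2018)]{Lan}
Lan, W., Fang, Z., Wang, H. and Tsai, C.-L. (2018). Covariance matrix estimation via network structure. \emph{J. Bus. Econom. Statist.} 36, 359--369.

\bibitem[Meckes(2019)]{Meckes}
Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

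\bibitem[Mendelson and Zhivotovskiy(2020)]{Mendelson}
Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$--$L_2$ norm equivalence. \emph{Ann. Statist.} 48, 1648--1664.

\bibitem[Oliveira and Rico(2022)]{Oliveira}
Oliveira, R. I. and Rico, Z. F. (2022). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.

\bibitem[Puchkin and Rakhuba(2024)]{Puchkin}
Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. \emph{Proceedings of the 37th Conference on Learning Theory}.

\bibitem[Ricard and Xu(2016)]{RicardXu}
Ricard, \'E. and Xu, Q. (2016). A noncommutative martingale convexity inequality. \emph{Ann. Probab.} 44, 867--882.

\bibitem[Rigollet and Tsybakov(2012)]{Rigollet}
Rigollet, P. and Tsybakov, A. (2012). Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.

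\bibitem[Seginer(2000)]{Seginer}
Seginer, Y. (2000). The expected norm of random matrices. \emph{Combin. Probab. Comput.} 9, 149--166.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zou et~al.(2017)]{Zou}
Zou, T., Lan, W., Wang, H. and Tsai, C.-L. (2017). Covariance regression analysis. \emph{J. Amer. Statist. Assoc.} 112, 266--281.

\end{thebibliography}
\end{document}
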